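# One-Bit MH: Exact and Optimal Markov Chain Monte Carlo under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact private Metropolis-Hastings (MH) methods, such as DP-Fast MH, rely on a trusted server that evaluates energies on raw records. We ask whether a Markov chain can keep the true posterior when every record is randomized by its owner, under pure local differential privacy, and how fast such a chain can be. We give an exact minibatch MH algorithm in which each sampled user sends one private bit. Its batch size is optimal up to a constant. On extremal data, its full-batch version accepts at least as often as any exact locally private test, up to an explicit lower-order change in $\epsilon$.

For $d$-dimensional logistic regression with $N$ users, we determine the optimal trade-off among privacy, batch size and spectral gap over all reversible samplers. The optimum beats every MH method with a data-independent proposal by a factor of order $\min(d,N)$. Finally, we find a sharp threshold beyond which exact posterior *draws* are impossible, although exact and rapidly mixing posterior *chains* still exist.

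## 1 Introduction

Posterior distributions are usually explored with Markov chain Monte Carlo (MCMC). A central attraction of the Metropolis-Hastings algorithm is exactness: its accept/reject step makes the posterior stationary, so a long run has no systematic bias.

When the records are sensitive, one would like to keep this property under a privacy constraint. Zhang and Zhang (2023) proposed DP-Fast MH for this purpose and studied how privacy, batch size and convergence rate interact. Their server sees the sampled records in the clear. For data held on phones or in separate hospitals, no such server may exist.

*Local differential privacy* (LDP) removes the trusted server, but it appears to conflict with exactness, because the server never learns any energy difference. One detail of DP-Fast MH suggests otherwise. Each sampled record enters its minibatch through a coin flip whose bias depends on that record's energy difference, much like randomized response. The algorithm then reads the energy difference itself. We ask: **can the chain stay exact if the server sees only the coins, and could any other private messages do better?**

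Our contributions are the following.

- We introduce *One-Bit MH*, an exact minibatch algorithm with pure $\epsilon$-LDP per iteration (Theorems 1–3). To our knowledge it is the first such algorithm.
- We prove that its acceptance probability and batch size are optimal among fully interactive tests, in the senses stated in Theorems 4 and 5.
- For logistic regression with a standard Gaussian prior, feature norm $L$ and batch size $B$, we show that the best worst-case spectral gap has order $B\epsilon^2/(N(N+d)L^2)$. A second algorithm attains it (Theorems 6 and 7, Corollary 1).
- For two hypotheses and per-record energy difference $\Delta$, we show that exact draws have a sharp threshold at $N\Delta=c_*(\epsilon)$, about $3.90\,\epsilon$ for small $\epsilon$ (Theorem 8). Exact chains keep a constant gap until $\sqrt N\Delta$ is of order $\epsilon$.

## 2 Related Work

**Private MCMC.** Yıldırım and Ermiş (2019) obtain exact private MH from the penalty method of Ceperley and Dewing (1999). Heikkilä et al. (2019) use an approximate Barker test, Zhang and Zhang (2023) add noise to a minibatch test, and Bertazzi et al. (2025) analyze Langevin algorithms. All assume a trusted server. The penalty method can be made local by letting every user add Gaussian noise, but it then needs $\delta>0$ and all $N$ users in each step. Bierkens and Duncan (2022) give exact federated continuous-time samplers, also with approximate privacy.

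**Exact Minibatch MCMC.** Zhang et al. (2020) introduced TunaMH and proved its batch size optimal among non-private accept/reject tests. Theorem 5 is the local counterpart of that bound, and Theorem 7 goes beyond accept/reject tests. Our exactness proof uses the known identity for randomized acceptance ratios (Nicholls et al., 2012; Yuan and Wang, 2024), and our gap comparison follows the latter. Our second algorithm borrows likelihood cancellation from Zhang and De Sa (2019) and localization from the proximal sampler (Lee et al., 2021; Chen et al., 2022).

**Locally Private Inference.** Bayesian methods for privatized data usually condition on the noisy reports (Ju et al., 2022; Aydın and Yıldırım, 2024). Our target is the posterior given the raw data. We use randomized response (Warner, 1965), the random-halfspace device of Duchi et al. (2018), and polynomial expansions as in Zheng et al. (2017). Lemma 1 is a dual form of the theorem of Kairouz et al. (2015) that randomized response dominates all private protocols on bits. Lemma 2 is in the spirit of Fisher information bounds under LDP (Barnes et al., 2020).

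## 3 Preliminaries

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 3.1 Metropolis-Hastings

User $i\in\{1,\dots,N\}$ holds a record $x_i$. With a public prior $p$, the dataset $D$ has posterior
$$\pi_D(\theta)\propto p(\theta)\exp\Big(-\sum_i U(\theta;x_i)\Big).$$
For a move from $\theta$ to $\theta'$ and a data-independent proposal density $q$, write
$$\ell(x)=U(\theta;x)-U(\theta';x),\qquad \ell_i=\ell(x_i),\qquad R=\frac{p(\theta')q(\theta|\theta')}{p(\theta)q(\theta'|\theta)}.$$
Standard MH accepts with probability $\min(1,Re^{\sum_i\ell_i})$.

A *test* with acceptance probability $a_D$ is *exact* if, for all datasets and proposed pairs,
$$a_D(\theta,\theta')=Re^{\sum_i\ell_i}\,a_D(\theta',\theta).\tag{1}$$
More generally, a *sampler* is any rule for producing $\theta'$ from $\theta$. It is exact if it is $\pi_D$-reversible for every $D$. Its spectral gap is
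$$\gamma=\inf_f\frac{\mathbb E(f(\theta')-f(\theta))^2}{2\operatorname{Var}_{\pi_D}f},\qquad \theta\sim\pi_D.$$

### 3.2 Local Differential Privacy

In one iteration, the server knows $\theta$ and exchanges messages with users, adaptively and for any finite number of rounds. The transcript $t$ contains all messages and the server's randomness, and it determines $\theta'$. The *batch size* $B$ is an upper bound, over $\theta$ and $D$, on the expected number of users contacted.

**Definition 1 (Fully interactive LDP; Joseph et al., 2019).** A protocol is $\epsilon$-LDP if replacing one record changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

As in DP-Fast MH, we impose privacy per iteration, and longer runs are covered by composition.

Given the transcript so far, the law of a user's next message depends only on that user's record. So for a fixed reference dataset $D$, the transcript laws factor as
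$$\frac{d\mathbb P_{D'}}{d\mathbb P_D}(t)=\prod_i r_i(t,x_i').\tag{2}$$
Here $r_i(t,x_i)=1$, and $r_i(t,\cdot)\equiv1$ if user $i$ is not contacted. Privacy gives $r_i(t,x)\le e^\epsilon r_i(t,x')$ almost surely.

## 4 One-Bit MH: Exact Metropolis-Hastings from Private Coins

**Assumption 1.** For a public constant $\Delta$, every proposed pair and every possible record satisfy $|\ell(x)|\le\Delta$.

This is the bounded energy difference condition of DP-Fast MH, with a common public bound. The quantity $CM$ of that paper and of TunaMH corresponds to $N\Delta$.

For $\epsilon>2\Delta$, define $\eta=\eta(\epsilon)>\Delta$ by
$$\tanh\frac\eta2=\frac{\tanh(\Delta/2)}{\tanh((\epsilon-\Delta)/2)}.\tag{3}$$

> **Algorithm 1: One-Bit MH.** Given $\theta$ and a hyperparameter $\kappa\ge\eta$:
>
> 1. Propose $\theta'\sim q(\cdot|\theta)$ and draw a uniform sign $s\in\{\pm1\}$.
> 2. Contact each user independently with probability $b_s=\dfrac{e^{s\eta}-e^{-s\eta}}{e^{s\kappa}-e^{-s\eta}}$.
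> 3. A contacted user sends $Y_i=+1$ with probability $\dfrac{e^{\ell_i}-e^{-\eta}}{e^\eta-e^{-\eta}}$, and $Y_i=-1$ otherwise.
> 4. Let $n$ be the number of answers equal to $s$.
> 5. Accept with probability $\min\big(1,\;R\,e^{s\kappa n-s\eta(N-n)}\big)$.

Three features distinguish the algorithm from DP-Fast MH.

**Two-Valued Weights.** User $i$ contributes a factor $W_i\in\{e^{s\kappa},e^{-s\eta}\}$ to the acceptance ratio, and $\mathbb EW_i=e^{\ell_i}$. Unbiasedness alone does not usually give detailed balance. Here it does, because a law on two given points is determined by its mean.

**No Repeated Records.** A user who answers $-s$ is treated exactly like one who was never contacted. This allows subsampling with each user contacted at most once, so there is no batch cap and no full-batch fallback.

**One Tuning Parameter.** A larger $\kappa$ gives a smaller batch and a noisier ratio. We call $\kappa=\eta$ the *full-batch version*. Its ratio is $R\exp(\eta\sum_iY_i)$.

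## 5 Theoretical Analysis on Privacy, Convergence and Optimality

All proofs are in the appendices.

### 5.1 Privacy Analysis

Equation (3) makes the largest likelihood ratio of a user's bit equal to $e^\epsilon$.

**Theorem 1 (Privacy).** Under Assumption 1, Algorithm 1 is $\epsilon$-LDP per iteration.

### 5.2 Convergence Analysis

**Theorem 2 (Exactness).** Under Assumption 1, Algorithm 1 is $\pi_D$-reversible for every $D$.

**Theorem 3 (Convergence Rate).** Let $\gamma$ and $\gamma_{\rm MH}$ be the spectral gaps of Algorithm 1 and of standard MH with the same proposal. Under Assumption 1,
$$\gamma\ge\tfrac12e^{-N\eta\kappa}\,\gamma_{\rm MH}.$$
If $\epsilon\le1$ and $\Delta\le\epsilon/(4\sqrt N)$, then $\kappa=\min(1,1/(N\eta))$ gives
$$\gamma\ge\frac{\gamma_{\rm MH}}{2e},\qquad B\le64\Big(\frac{N^2\Delta^2}{\epsilon^2}+\frac{N\Delta}{\epsilon}\Big).$$

The non-private batch size of TunaMH has order $N^2\Delta^2+N\Delta$. So in this range and at constant $\epsilon$, local privacy costs only a constant factor.

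### 5.3 Optimality Analysis

Call a dataset *extremal* for a pair $(\theta,\theta')$ if it consists of copies of two records $x^+$ and $x^-$ with $\ell(x^\pm)=\pm\Delta$. Let $\Phi$ be the standard Gaussian distribution function.

**Theorem 4 (Optimal Acceptance).** On every extremal dataset, any exact $\epsilon$-LDP test accepts with probability at most that of full-batch One-Bit MH run with privacy parameter $\epsilon+2\Delta$.

In particular, suppose that $R=1$ and half the records are of each type. Then the best possible acceptance probability $a^*$ satisfies
$$a^*\le\Big(1-\frac{\sinh^2(\Delta/2)}{\sinh^2((\epsilon+\Delta)/2)}\Big)^{N/2}.$$
If $\epsilon$ is fixed, $N\to\infty$ and $\sqrt N\Delta\to\nu$, then
$$a^*\to2\Phi\Big(-\frac{\nu}{2\sinh(\epsilon/2)}\Big),$$
and full-batch One-Bit MH with parameter $\epsilon$ attains this limit.

The first statement holds for every $N$ and allows any interaction. It shows that the condition $\Delta\lesssim\epsilon/\sqrt N$ in Theorem 3 is necessary. Under that condition, the slack $2\Delta$ is a fraction $O(N^{-1/2})$ of $\epsilon$.

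**Theorem 5 (Optimal Batch Size).** Let $\epsilon\le1$. Suppose an $\epsilon$-LDP test is exact and has $\gamma\ge a\gamma_{\rm MH}$ for every model and proposal satisfying Assumption 1. Then
$$B\gtrsim a\Big(\frac{N^2\Delta^2}{\epsilon^2}+\frac{N\Delta}{\epsilon}\Big).$$

## 6 Beyond the Accept/Reject Step

We now compare accept/reject tests with arbitrary protocols on two models.

### 6.1 Logistic Regression

Absorbing labels into features, let
$$U(\theta;x)=\log(1+e^{-\langle x,\theta\rangle}),\qquad \theta,x\in\mathbb R^d,\quad |x|\le L.$$
An MH test asks all users about a single direction. We do better by letting each user describe the likelihood on a whole ball. The difficulty is that this description must be private, exactly unbiased and positive.

Fix $\epsilon\le1$ and $B\le N$, and set
$$b=\frac B{2N},\qquad\rho=\tanh\frac\epsilon4,\qquad h=\frac{\rho b}{8L}.$$
For a center $y$ and $|z|\le h$, the likelihood ratio has an expansion
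$$\Lambda_x(z):=e^{U(y;x)-U(y+z;x)}=1+\sum_{k\ge1}c_k\,(3L\langle\hat x,z\rangle)^k,\qquad|c_k|\le1.\tag{4}$$
Here $\hat x$ is a unit vector along $x$, and $c_k$ depends on $(x,y)$.

Define a reference law $\mathbb P_0$ for $m=(k,g_1,\dots,g_k,Y)$. The degree $k\ge1$ has probability $2^{-k}$, the $g_j$ are independent $\mathcal N(0,I_d)$ vectors, and $Y$ is an independent uniform sign. Put
$$f_x=c_k\prod_{j\le k}\operatorname{sign}\langle g_j,\hat x\rangle,\qquad A_z=\frac1{\rho b}\prod_{j\le k}\big(\sqrt{18\pi}\,L\langle g_j,z\rangle\big),$$
$$w_z(m)=1+YA_z+\tfrac12\big(A_z^2-\mathbb E_0A_z^2\big).$$
The last term makes $w_z$ positive. It adds no bias, because the record will be encoded in the sign $Y$.

With an extra empty message $\varnothing$, define the message law
$$Q_{x,z}=\frac{(1-b)\,\delta_\varnothing+b\,(1+\rho Yf_x)\,w_z\,\mathbb P_0}{\Lambda_x(z)}.\tag{5}$$

> **Algorithm 2: Local Gibbs.** Given $\theta$:
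>
> 1. Draw $z$ from $\varphi(z)\propto(1-|z|^2/h^2)_+^3$ and set $y=\theta-z$.
> 2. Contact each user independently with probability $2b$. For the others, set $m_i=\varnothing$.
> 3. A contacted user sends $m_i\sim\big(Q_{x_i,z}-(1-2b)\delta_\varnothing\big)/(2b)$.
> 4. Draw $\theta'$ from the density proportional to $p(\theta')\,\varphi(\theta'-y)\prod_{m_i\ne\varnothing}w_{\theta'-y}(m_i)$.

Let $\Sigma$ be the covariance of $\pi_D$. Let $C_P$ be its Poincaré constant, the smallest number with $\operatorname{Var}f\le C_P\,\mathbb E|\nabla f|^2$ for all Lipschitz $f$.

**Theorem 6 (Local Gibbs).** Algorithm 2 is well defined, $\epsilon$-LDP and exact, and it has batch size $B$. Its spectral gap satisfies
$$\frac1\gamma\lesssim1+C_P\,\frac{N^2L^2}{B\epsilon^2}\Big(1+\frac dB\Big).$$

The converse holds dataset by dataset.

**Theorem 7 (Limits on All Samplers).** Take any prior with finite second moments. Suppose either that $\epsilon\le1/8$ and $D$ is arbitrary, or that $\epsilon\le1$ and $D=(0,\dots,0)$. Every exact $\epsilon$-LDP sampler with batch size $B$ satisfies
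$$\gamma\lesssim\frac{B\epsilon^2}{NL^2}\min\Big(\frac1{N\|\Sigma\|_{\rm op}},\ \frac1{\operatorname{tr}\Sigma}\Big).$$
If it consists of a data-independent proposal and an exact test, then
$$\gamma\lesssim\frac{B\epsilon^2}{N^2L^2\operatorname{tr}\Sigma}.$$

**Corollary 1 (Optimal Three-Way Trade-off).** Let the prior be $\mathcal N(0,I_d)$, and let $\epsilon^2\le\min(1,(N+d)L^2)$ and $0<B\le N$. Over all exact $\epsilon$-LDP samplers with batch size $B$,
$$\sup_{\text{samplers}}\ \inf_D\ \gamma\ \asymp\ \frac{B\epsilon^2}{N(N+d)L^2}.$$
For MH methods with data-independent proposals, this value is $O\big(B\epsilon^2/(N^2dL^2)\big)$.

Klartag (2023) proved that every log-concave measure on $\mathbb R^d$ has $C_P\lesssim\log(1+d)\|\Sigma\|_{\rm op}$. So for a log-concave prior, $B\ge d$ and $\epsilon\le1/8$, Algorithm 2 is within $O(\log(1+d))$ of the best sampler on *every* dataset.

Theorem 6 does not bound the server's time for step 4. That step may be replaced by any update from $\theta$ that is reversible for the displayed density. Privacy and exactness then persist, but our gap bound concerns the exact draw.

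### 6.2 Exact Draws from a Two-Point Posterior

One may ask why a Markov chain is needed at all. Let $\theta\in\{0,1\}$ have a uniform prior, and let $x_i\in\{\pm1\}$ with $U(\theta;x)=-\Delta x\theta$. Then $\pi_D(1)=1/(1+e^{-\Delta\sum_ix_i})$. Define
$$c_*(\epsilon)=\inf_{0<t\le\pi/2}\frac{2\pi t}{\log\big(1+\sin^2t/\sinh^2(\epsilon/2)\big)}.$$

**Theorem 8 (Threshold for Exact Draws).** Fix $\epsilon,c>0$, let $\Delta=c/N$, and let $N$ be sufficiently large. If $c<c_*(\epsilon)$, some $\epsilon$-LDP protocol has output law exactly $\pi_D$ for every $D$. If $c>c_*(\epsilon)$, no such protocol exists.

As $\epsilon\to0$, we have $c_*(\epsilon)/\epsilon\to\pi\inf_{u>0}u/\log(1+u^2)\approx3.90$. Thus exact draws require that the *entire dataset* move the log-odds by only $O(\epsilon)$. By Theorem 3, an exact chain has a constant gap with energies of order $\sqrt N$ times larger. The same threshold governs an exact local Barker test, whose acceptance probability here is $\pi_D(1)$.

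## 7 Conclusions and Future Work

Exact MCMC is compatible with pure local privacy. One bit per sampled user gives an essentially optimal accept/reject test. For logistic regression, richer messages gain a factor of order $\min(d,N)$ over such tests and attain the optimal gap.

Our results are theoretical, and the guarantees for chains are per iteration. We leave open the exact acceptance optimum on non-extremal data, a polynomial-time version of Algorithm 2, and the optimal gap for nonsmooth Lipschitz energies.

## A Proof of Theorem 1

Equation (3) is equivalent to $\sinh\frac{\eta+\Delta}2\big/\sinh\frac{\eta-\Delta}2=e^{\epsilon-\Delta}$. Hence
$$\frac{e^\Delta-e^{-\eta}}{e^{-\Delta}-e^{-\eta}}=e^\epsilon,\qquad\frac{e^\eta-e^{-\Delta}}{e^\eta-e^\Delta}=e^{\epsilon-2\Delta}.\tag{6}$$
These are the largest possible likelihood ratios for $Y_i=+1$ and $Y_i=-1$. The proposal, sign and contact set do not depend on the data, and the decision is post-processing. ∎

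## B Proof of Theorem 2

Fix $s$. Let $W_i=e^{s\kappa}$ if user $i$ is contacted and answers $s$, and $W_i=e^{-s\eta}$ otherwise. The $W_i$ are independent. Since
$$\Pr(Y_i=s)=\frac{e^{\ell_i}-e^{-s\eta}}{e^{s\eta}-e^{-s\eta}},$$
the choice of $b_s$ gives $\mathbb EW_i=e^{\ell_i}$.

Let $\tilde{\mathbb E}$ denote expectation after reweighting by $X=\prod_iW_ie^{-\ell_i}$, which has mean one. Then
$$\mathbb E\min\Big(1,R\prod_iW_i\Big)=Re^{\sum_i\ell_i}\;\tilde{\mathbb E}\min\Big(1,R^{-1}\prod_iW_i^{-1}\Big).$$
After reweighting, the $W_i^{-1}$ are independent, lie in $\{e^{-s\kappa},e^{s\eta}\}$ and have means $e^{-\ell_i}$. They therefore have the law of the weights for the reverse move with sign $-s$. Averaging over $s$ gives (1). ∎

## C Proof of Theorem 3

**Spectral gap.** Since $\min(1,uv)\ge\min(1,u)\min(1,v)$, the acceptance probability is at least $\mathbb E\min(1,X)$ times that of standard MH. By Cauchy–Schwarz,
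$$(\mathbb E\sqrt X)^2\le\mathbb E\min(1,X)\,\mathbb E\max(1,X)\le2\,\mathbb E\min(1,X).$$
A mean-one variable on $\{e^u,e^{-v}\}$ has expected square root $\cosh\frac{u-v}4\big/\cosh\frac{u+v}4$. Thus, given $s$,
$$\mathbb E\sqrt{W_ie^{-\ell_i}}=\frac{\cosh((\kappa-\eta-2s\ell_i)/4)}{\cosh((\kappa+\eta)/4)}\ge e^{-\eta\kappa/2}.\tag{7}$$
For the inequality, note that the two arguments differ by at most $\eta$ and lie in $[-\kappa/2,\kappa/2]$. On that interval $\log\cosh$ is $(\kappa/2)$-Lipschitz. So $\mathbb E\min(1,X)\ge\frac12e^{-N\eta\kappa}$, and the definition of $\gamma$ gives the first claim.

**Batch size.** For $\Delta\le\epsilon/4\le1/4$, equation (3) gives $\tanh(\eta/2)\le1.5\Delta/\epsilon\le3/8$, and hence $\eta\le4\Delta/\epsilon$. In the stated range, $\eta\le N^{-1/2}$. So $\eta\le\kappa\le1$ and $N\eta\kappa\le1$. Finally,
$$Nb_s\le\frac{2N\sinh\eta}{1-e^{-\kappa}}\le\frac{4N\eta}\kappa=4\max(N\eta,N^2\eta^2).\qquad∎$$

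## D Proof of Theorem 4

A locally private protocol still has a valid output law when its inputs are drawn with slightly negative probabilities. Call a signed measure on two records *admissible* if it has total mass one and its positive weight is at least $e^\epsilon$ times the magnitude of its negative weight.

**Lemma 1 (Extrapolation).** Let $a(D)$ be the probability of an event under an $\epsilon$-LDP protocol. If $\mu_1,\dots,\mu_N$ are admissible, then $\int a\,d(\mu_1\otimes\dots\otimes\mu_N)\in[0,1]$.

*Proof.* By (2), the signed mixture of transcript laws has density $\prod_i\int r_i(t,x)\mu_i(dx)$. Admissibility makes each factor nonnegative. The total mass is one, so the mixture is a probability measure. ∎

**Domination.** Let $\eta'=\eta(\epsilon+2\Delta)$. For $w>0$, define
$$\mu_w=\frac{(w-e^{-\Delta})\,\delta_{x^+}+(e^\Delta-w)\,\delta_{x^-}}{e^\Delta-e^{-\Delta}},\qquad\tilde\mu_w=\frac{e^{\ell}}w\,\mu_w.$$
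Both have total mass one. By (6) with parameter $\epsilon+2\Delta$, their ratios of positive weight to negative weight are as follows.

| | $\mu_w$ | $\tilde\mu_w$ |
|---|---|---|
| $w=e^{\eta'}$ | $e^\epsilon$ | $e^{\epsilon+2\Delta}$ |
| $w=e^{-\eta'}$ | $e^{\epsilon+2\Delta}$ | $e^\epsilon$ |

All four measures are therefore admissible.

Let $a$ and $\tilde a$ be the forward and reverse acceptance probabilities of the given test, as functions of the dataset. For $w\in\{e^{\pm\eta'}\}^N$, equation (1) gives
$$\int a\,d\bigotimes_i\mu_{w_i}=R\prod_iw_i\int\tilde a\,d\bigotimes_i\tilde\mu_{w_i}.$$
Applying Lemma 1 to both integrals bounds the left side by $\min(1,R\prod_iw_i)$.

Fix an extremal $D$. Let $W_i\in\{e^{\pm\eta'}\}$ be the weights of the full-batch algorithm with parameter $\epsilon+2\Delta$. Since $\mu_w$ is affine in $w$, we have $\mathbb E\mu_{W_i}=\mu_{e^{\ell_i}}=\delta_{x_i}$. By independence,
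$$a(D)=\mathbb E\int a\,d\bigotimes_i\mu_{W_i}\le\mathbb E\min\Big(1,R\prod_iW_i\Big).$$
This is the first claim.

**Balanced data.** Use $\min(1,X)\le\sqrt X$ and the equality in (7) with $\kappa=\eta=\eta'$. This gives $a^*\le(\cosh(\Delta/2)/\cosh(\eta'/2))^N$, which equals the stated bound by (3).

For the limit, both $\eta(\epsilon)$ and $\eta(\epsilon+2\Delta)$ equal $(1+o(1))\Delta\coth(\epsilon/2)$. For either value, $G_i=\eta Y_i-\ell_i$ satisfies $|G_i|=O(\Delta)$ and $\mathbb Ee^{G_i}=1$. Taylor expansion gives
$$\mathbb EG_i^2=\eta^2-\Delta^2+O(\Delta^3),\qquad\mathbb EG_i=-\tfrac12\mathbb EG_i^2+O(\Delta^3).$$
By the Lindeberg theorem, $\sum_iG_i\Rightarrow\mathcal N(-\sigma^2/2,\sigma^2)$ with $\sigma=\nu/\sinh(\epsilon/2)$. Both acceptance probabilities therefore tend to $2\Phi(-\sigma/2)$, and $a^*$ lies between them. ∎

## E Proofs of Theorems 5 and 7

Both follow from a bound on the size of a step.

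**Lemma 2.** Consider an exact $\epsilon$-LDP sampler for logistic regression with any prior, and let $(\epsilon,D)$ be as in Theorem 7. Start from $\theta\sim\pi_D$, put $Z=\theta'-\theta$, and let $\bar B$ be the expected number of users contacted. Then:

1. $L|Z|\le2\epsilon$ almost surely, and $NL\,\mathbb E|Z|\le10\epsilon\bar B$.
2. $\mathbb E\langle u,Z\rangle^2\lesssim\bar B\epsilon^2/(N^2L^2)$ for every unit vector $u$.

*Proof.* Write $r_i(x)=r_i(t,x)$ as in (2). The logistic energy satisfies
$$U(\theta;-x)-U(\theta;x)=\langle x,\theta\rangle,\qquad|\ell(x)|\le|\langle x,Z\rangle|.$$
The numbers $1,r_i(x),r_i(-x)$ have pairwise ratios at most $e^\epsilon$. Hence
$$|r_i(x)-r_i(-x)|\le(e^\epsilon-1)\,\mathbf 1\{i\text{ is contacted}\}.\tag{8}$$

**Part 1.** Let $\bar r_i(x)=\mathbb E[r_i(x)\mid\theta,\theta']$, and let $p_i(\theta,\theta')$ be the conditional probability that $i$ is contacted. Replacing $x_i$ by $x$ multiplies the stationary law of $(\theta,\theta')$ by a density proportional to
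$$e^{U(\theta;x_i)-U(\theta;x)}\,\bar r_i(x).$$
Both laws are symmetric by exactness, so this density is symmetric almost everywhere.

Divide the densities for $x$ and $-x$, and put $H_i=\log(\bar r_i(x)/\bar r_i(-x))$. Symmetry gives
$$\langle x,Z\rangle=H_i(\theta,\theta')-H_i(\theta',\theta).$$
Privacy gives $|H_i|\le\epsilon$, and (8) gives $|H_i|\le e^\epsilon(e^\epsilon-1)p_i\le5\epsilon p_i$. Letting $x$ range over a countable dense subset of the ball yields
$$L|Z|\le2\epsilon,\qquad L|Z|\le5\epsilon\big(p_i(\theta,\theta')+p_i(\theta',\theta)\big).$$
Take expectations in the second inequality and sum over $i$.

**Part 2.** Let $\tau^2=\max_{|u|=1}\mathbb E\langle u,Z\rangle^2$. Take a maximizer $u$, and set $x=Lu$ and $\xi=\langle x,Z\rangle$. For any record $v$, define $\tilde r_i(v)=e^{\ell_i-\ell(v)}r_i(v)$. For $i\ne j$ and any records $v,v'$,
$$\mathbb E\,r_i(v)r_j(v')=1,\qquad\mathbb E\,\tilde r_i(v)\tilde r_j(v')=1.\tag{9}$$
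The first identity follows from (2). For the second, replace $x_i,x_j$ by $v,v'$ and write the new posterior as $e^g\pi_D$. The expectation then equals that of $e^{-g(\theta')}$ after a stationary step of the new chain. This is $\int e^{-g}e^g\,d\pi_D=1$.

Put $V_i=r_i(x)-r_i(-x)$ and $\tilde V_i=\tilde r_i(x)-\tilde r_i(-x)$. By (9), each of these two families is pairwise orthogonal in $L^2$. Since $\ell(x)-\ell(-x)=\xi$,
$$e^{\ell_i}r_i(-x)(e^\xi-1)=V_i+(e^{\ell_i}-1)V_i-e^{\ell(x)}\tilde V_i.\tag{10}$$
By Part 1, $|\xi|$, $|\ell_i|$ and $|\ell(x)|$ are at most $2\epsilon$. In particular, (10) gives $|\tilde V_i|\lesssim|V_i|+|\xi|$. Orthogonality and (8) now give
$$\Big\|\sum_iV_i\Big\|_2\le2\epsilon\sqrt{\bar B},\qquad\Big\|\sum_i\tilde V_i\Big\|_2\lesssim\epsilon\sqrt{\bar B}+\sqrt NL\tau.$$

Sum (10) over $i$. The terms on the left share the sign of $\xi$, so their sum has norm at least $e^{-5\epsilon}NL\tau$. The middle terms on the right have total norm at most $e^{2\epsilon}(e^\epsilon-1)NL\tau$, and they vanish if $D=(0,\dots,0)$. For $\epsilon\le1/8$ we have $e^{-5\epsilon}-e^{2\epsilon}(e^\epsilon-1)>1/3$. So in both cases
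$$NL\tau\lesssim\epsilon\sqrt{\bar B}+\sqrt NL\tau.$$
This proves Part 2 once $N$ exceeds a universal constant. For smaller $N$, it suffices to use the following consequence of Part 1:
$$\mathbb E|Z|^2\le\frac{20\,\bar B\epsilon^2}{NL^2}.\tag{11}$$
∎

**Proof of Theorem 5.** Take logistic regression with $d=L=1$, a uniform prior on $\{0,\Delta\}$, and a proposal that always offers the other point. Assumption 1 holds. At $D=(0,\dots,0)$, standard MH always accepts, so the test accepts with probability at least $a$. Thus $\mathbb E|Z|\ge a\Delta$ and $\mathbb EZ^2\ge a\Delta^2$. Apply both parts of Lemma 2. ∎

**Proof of Theorem 7.** Linear test functions give
$$\gamma\le\frac{\max_{|u|=1}\mathbb E\langle u,Z\rangle^2}{2\|\Sigma\|_{\rm op}},\qquad\gamma\le\frac{\mathbb E|Z|^2}{2\operatorname{tr}\Sigma}.$$
Part 2 of Lemma 2 and (11) yield the first claim.

For the second, condition on the unordered pair $\{\theta_1,\theta_2\}$ formed by the current and proposed points. The current point then follows the posterior for the two-point prior with weights proportional to $p(\theta_1)q(\theta_2|\theta_1)$ and $p(\theta_2)q(\theta_1|\theta_2)$. By (1), the test is an exact sampler for this model.

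Its steps lie on one line, so Part 2 bounds the conditional mean of $|Z|^2$ in terms of the conditional batch size. Averaging over pairs gives $\mathbb E|Z|^2\lesssim B\epsilon^2/(N^2L^2)$. ∎

## F Proofs of Theorem 6 and Corollary 1

**The expansion.** With $v=\langle x,z\rangle$, we have $\Lambda_x=1/(1+\beta(e^{-v}-1))$ for some $\beta\in(0,1)$ depending on $(x,y)$. For complex $|v|\le1/3$, we have $|e^{-v}-1|<0.4$ and so $|\Lambda_x-1|<1$. Cauchy's estimates give (4).

**The message law.** Put $\zeta=9\pi L^2|z|^2\le0.45(\rho b)^2<0.01$. Then
$$\mathbb E_0A_z^2=(\rho b)^{-2}\sum_{k\ge1}\zeta^k\le\tfrac12,\qquad w_z\ge\tfrac12(1+YA_z)^2+\tfrac14.\tag{12}$$
The identity $\mathbb E[\operatorname{sign}\langle g,\hat x\rangle\langle g,z\rangle]=\sqrt{2/\pi}\,\langle\hat x,z\rangle$ and (4) give $\rho b\,\mathbb E_0[f_xA_z]=\Lambda_x(z)-1$. Terms odd in $Y$ average to zero. The numerator of (5) therefore has mass
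$$1-b+b\big(1+\rho\,\mathbb E_0[f_xA_z]\big)=\Lambda_x(z),$$
so $Q_{x,z}$ is a probability measure.

A contacted user sends $\varnothing$ with probability
$$\frac12+\frac{(1-b)(\Lambda_x(z)^{-1}-1)}{2b}\in\Big[\frac12-\frac\rho8,\ \frac12+\frac\rho8\Big],$$
because $|\log\Lambda_x(z)|\le Lh=\rho b/8$. Hence step 3 is well defined, and overall $m_i\sim Q_{x_i,z}$. The batch size is $2bN=B$.

**Privacy.** The likelihood ratio for the answer $\varnothing$ is at most $(1+\rho)/(1-\rho)=e^{\epsilon/2}$. For any other answer, $w_z$ cancels and the ratio is at most $e^{\epsilon/2+2Lh}\le e^\epsilon$.

**Exactness.** Consider the joint law
$$\pi_D(\theta)\,\varphi(\theta-y)\prod_iQ_{x_i,\theta-y}(m_i).$$
The quotient $e^{-U(\theta;x_i)}/\Lambda_{x_i}(\theta-y)=e^{-U(y;x_i)}$ does not depend on $\theta$, and neither does $f_{x_i}$. So step 4 draws from the conditional law of $\theta$ given $\chi=(y,m_1,\dots,m_N)$. At stationarity, $\theta$ and $\theta'$ are independent and identically distributed given $\chi$. This proves reversibility.

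**Fisher information.** Let $\partial$ denote differentiation along a unit vector. Under $\varphi$, the variable $T=|z|^2/h^2$ is $\mathrm{Beta}(d/2,4)$. Therefore
$$\mathbb E(\partial\log\varphi)^2=\frac{36}{dh^2}\,\mathbb E\frac T{(1-T)^2}=\frac{3(d+6)}{2h^2}.$$

Given $y$, the score of one message is the centered version of $\partial w_z/w_z$, where this ratio is read as $0$ on $\varnothing$. Its variance is at most
$$b(1+\rho)e^{Lh}\,\mathbb E_0\big[(\partial w_z)^2/w_z\big].$$
We have $\partial w_z=(1+YA_z)Y\partial A_z-\mathbb E_0[A_z\partial A_z]$. By (12) and Cauchy–Schwarz,
$$\mathbb E_0\frac{(\partial w_z)^2}{w_z}\le8\,\mathbb E_0(\partial A_z)^2\le\frac{72\pi L^2}{(\rho b)^2}\sum_{k\ge1}k^2\zeta^{k-1}\lesssim\frac{L^2}{\epsilon^2b^2}.$$
The scores of $y$ and of the $N$ messages are orthogonal. So the Fisher information of $\chi$ about $\theta$, in any unit direction, is at most some
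$$J\lesssim\frac{NL^2}{\epsilon^2b}+\frac{dL^2}{\epsilon^2b^2}\asymp\frac{N^2L^2}{B\epsilon^2}\Big(1+\frac dB\Big).$$

**Spectral gap.** Let $P$ be the transition operator, let $f$ be bounded with mean zero, and put $F(\chi)=\mathbb E[f(\theta)\mid\chi]$. Then $Pf(\theta)=\mathbb E[F\mid\theta]$.

The density of $\chi$ given $\theta$ is continuously differentiable in $\theta$, and its directional derivatives have $L^1$ norm at most $\sqrt J$. By Fubini's theorem, $Pf$ is Lipschitz and can be differentiated under the integral almost everywhere. The Cramér–Rao inequality gives $|\nabla Pf|^2\le J\operatorname{Var}(F\mid\theta)$. Hence
$$\|Pf\|_2^2\le C_PJ\big(\|F\|_2^2-\|Pf\|_2^2\big).$$
Also $\|F\|_2^2=\langle f,Pf\rangle\le\|f\|_2\|Pf\|_2$. Therefore $\|Pf\|_2\le\frac{C_PJ}{1+C_PJ}\|f\|_2$, and $\gamma\ge1/(1+C_PJ)$. ∎

**Proof of Corollary 1.** The upper bounds are Theorem 7 at $D=(0,\dots,0)$, where $\Sigma=I_d$.

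For the lower bound, every posterior is 1-strongly log-concave, so $C_P\le1$ (Brascamp and Lieb, 1976). Put $B_0=\min(d,N)$. If $B\ge B_0$, Theorem 6 gives
$$\gamma\gtrsim\min\Big(1,\ \frac{B\epsilon^2}{N(N+d)L^2}\Big),$$
and the second entry is at most one by assumption. If $B<B_0$, run Algorithm 2 with batch size $B_0$ with probability $B/B_0$, and otherwise stay put. This scales both the batch size and the gap by $B/B_0$. ∎

## G Proof of Theorem 8

**Reduction.** In this proof let $\rho=\tanh(\epsilon/2)$. Let $F$ be the multilinear polynomial that equals $\pi_D(1)-\pi_D(0)=\tanh(\Delta\sum_jx_j/2)$ on $\{\pm1\}^N$. An exact protocol exists if and only if
$$|F|\le1\quad\text{on }\{\pm1/\rho\}^N.\tag{13}$$
Necessity is Lemma 1, since the weights $(1\pm1/\rho)/2$ are admissible. For sufficiency, collect randomized responses $Y_j\in\{\pm1\}$ with means $\rho x_j$, and output $1$ with probability $(1+F(Y/\rho))/2$. This is exact by multilinearity.

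The classical integral $\tanh(s/2)=2\int_0^\infty\frac{\sin\omega s}{\sinh\pi\omega}\,d\omega$ gives
$$F(z)=2\int_0^\infty\operatorname{Im}\prod_j\big(\cos\omega\Delta+\mathrm i z_j\sin\omega\Delta\big)\frac{d\omega}{\sinh\pi\omega}.\tag{14}$$
On $\{\pm1/\rho\}^N$, the product has modulus $e^{N\psi(\omega\Delta)}$, where
$$\psi(t)=\tfrac12\log\big(\cos^2t+\rho^{-2}\sin^2t\big)=\tfrac12\log\Big(1+\frac{\sin^2t}{\sinh^2(\epsilon/2)}\Big).$$
Since $\psi$ is largest at $\pi/2$, the definition of $c_*$ gives $\psi(t)\le\pi t/c_*$ for all $t>0$.

**Below the threshold.** If $c<c_*$, the modulus is at most $e^{\pi\omega c/c_*}$. The tails of (14) are therefore small uniformly in $N$ and $z$. On any bounded range of $\omega$, the product equals $e^{\mathrm i\omega\Delta\sum_jz_j}+O(\omega^2/N)$.

Hence $F(z)-\tanh(\Delta\sum_jz_j/2)\to0$ uniformly on $\{\pm1/\rho\}^N$. The hyperbolic tangent has absolute value at most $\tanh(c/(2\rho))<1$, so (13) holds for large $N$.

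**Above the threshold.** If $c>c_*$, choose $t_0\in(0,\pi/2)$ with $\psi(t_0)>\pi t_0/c$. Put $g(t)=1/\sinh(\pi t/\Delta)$. By (14), $F$ contains only monomials of odd degree $k$, with coefficients $\pm a_k$, where
$$a_k=\frac2\Delta\int_0^\infty\cos^{N-k}t\,\sin^kt\;g(t)\,dt.$$
Folding this integral onto $(0,\pi/2)$ replaces $g(t)$ by
$$\sum_{j\ge0}(-1)^{Nj}\big[g(j\pi+t)+(-1)^{N-1}g(j\pi+\pi-t)\big]\ \ge\ g(t)-g(\pi-t)\ \ge\ 0.$$
For even $N$, the first inequality holds because every bracket is nonnegative. For odd $N$, the sum consists of two alternating series with decreasing terms, so it is at least $g(t)-g(\pi+t)$.

Suppose (13) holds. Parseval's identity gives $\sum_{k\text{ odd}}\binom Nka_k^2\rho^{-2k}\le1$. Set $\beta=\tan(t_0)/\rho$. By Cauchy–Schwarz and the binomial theorem,
$$(1+\beta^2)^{N/2}\ge\sum_{k\text{ odd}}\binom Nka_k\Big(\frac\beta\rho\Big)^k\ge\frac1\Delta\int_0^{\pi/2}\big(u_+(t)^N-u_-(t)^N\big)\big(g(t)-g(\pi-t)\big)\,dt,$$
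where $u_\pm(t)=\cos t\pm(\beta/\rho)\sin t$.

The integrand is nonnegative. On a small fixed interval around $t_0$, it is at least $\frac12u_+(t)^Ne^{-\pi Nt/c}$ for large $N$. Moreover,
$$u_+(t_0)\,e^{-\pi t_0/c}=\sqrt{1+\beta^2}\;e^{\psi(t_0)-\pi t_0/c}>\sqrt{1+\beta^2}.$$
By continuity, the integral exceeds $(1+\beta^2)^{N/2}$ by a factor exponential in $N$. This is a contradiction for large $N$. ∎
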